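# A sharp threshold for uniform merging of Pólya tree posteriors under Kraft's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruggeri (2010) compared two Dirichlet processes through the largest Hellinger distance between the laws they give to the probability of a set. We determine this distance, up to constant factors, for dyadic Pólya trees whose mean splits stay away from 0 and 1 and whose precisions satisfy Kraft's summability condition. When the precisions are nondecreasing functions of the level, and the data have a density bounded away from zero and infinity, we deduce a necessary and sufficient condition for the posterior distance to vanish. In this setting mutually singular priors can merge at the rate $(\log n)^{-1/2}$, and the exponent cannot be improved. On the other hand, the data can drive arbitrarily close priors to the maximal distance.

**Keywords:** Bayesian robustness · Hellinger distance · Merging of opinions · Pólya tree.

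**Mathematics Subject Classification:** Primary 62F15 · Secondary 62G20, 60G57.

## 1. Introduction

Two nonparametric priors are often mutually singular, so that the Hellinger distance between their laws says little about robustness. Ruggeri (2010) used instead the distance $d_{\rm H}$ obtained by comparing the laws of $P(A)$ and $Q(A)$ and maximising over all sets $A$. For Dirichlet processes, his Theorems 7.2 and 7.3 state that sampling decreases $d_{\rm H}$ and sends it to zero. He proposed Pólya trees, finer partitions and random functionals for further study.

The argument for his Theorem 7.3 treats one fixed set. With the supremum included, the conclusion fails for every pair of distinct nonatomic parameters (Proposition 4.1). This raises the question of whether singular priors can merge uniformly over all sets.

The known results on merging do not answer it. The theorem of Blackwell and Dubins (1962) gives merging in total variation, but assumes absolute continuity. For Pólya trees that property is decided by the theorem of Kakutani (1948); see Drăghici and Ramamoorthi (2000). Diaconis and Freedman (1986) study weak merging, and Catalano and Lavenant (2023) obtain merging rates in a transport distance for normalised completely random measures. The metric of Catalano and Lavenant (2024) is also a supremum over functionals, but of Wasserstein distances. The Bernstein–von Mises theorem of Castillo (2017) for Pólya trees concerns weak convergence. The closest result in spirit is Gaussian: Kirchner and Bolin (2022) show that uniformly asymptotically optimal linear prediction needs less than equivalence of measures.

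We consider dyadic Pólya trees with mean splits bounded away from 0 and 1 and summable reciprocal precisions (Section 2). We show that $d_{\rm H}$ is governed by a weighted $\ell^2$ norm of the change in the mean splits and by the $\ell^\infty$ norm of the change in the log-precisions (Section 3). We then characterise merging for nondecreasing level-dependent precisions $a_m$, $b_m$ and a true density bounded away from zero and infinity (Section 4).

In the simplest case both trees are centred at the true distribution. Writing $\lambda_m=2^m\log^2(b_m/a_m)$,

- the priors are equivalent if and only if $\sum_m\lambda_m<\infty$, by Kakutani's theorem;
- the posteriors merge in $d_{\rm H}$ if and only if $\lambda_m\to0$.

Section 4 also gives a lower bound on the merging rate of singular priors, and finds how many cells a partition may have before the criterion changes. Some limitations are discussed in Section 5.

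## 2. Definitions

For random vectors $X,Y$ with densities $p,q$, let $d(X,Y)=\{\int(\sqrt p-\sqrt q)^2\}^{1/2}\le\sqrt2$.

**Definition 2.1** For random probability measures $P$ and $Q$, let
$$d_{\rm H}^{(k)}(P,Q)=\sup d\big((P(A_1),\dots,P(A_k)),(Q(A_1),\dots,Q(A_k))\big),$$
the supremum being over measurable partitions with $k$ cells. The distance of Ruggeri (2010) is $d_{\rm H}=d_{\rm H}^{(2)}$.

The distance $d$ dominates total variation, does not increase under measurable maps, and is lower semicontinuous under weak convergence. Its square is jointly convex, and subadditive over products. By the Cauchy–Schwarz inequality, real variables satisfy
$$|EX-EY|\le d(X,Y)\,(2EX^2+2EY^2)^{1/2}.\tag{1}$$

**Lemma 2.2** Let $(\mu_t)_{0\le t\le1}$ be a smooth curve in a finite product of beta families, with score $\Sigma_t$, and let $F$ be a vector-valued statistic. Suppose that $E_t[\Sigma_t\phi(F)]=E_t[H_t\phi(F)]$ for all smooth compactly supported $\phi$, where $E_tH_t^2\le h^2$. Then the laws of $F$ under $\mu_0$ and $\mu_1$ are at distance at most $h/2$.

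**Proof** The density of the law of $F$ at time $t$, relative to time 0, is $q_t=E_0[d\mu_t/d\mu_0\mid F]>0$. By Fubini's theorem it is absolutely continuous in $t$, with derivative $q_tE_t[\Sigma_t\mid F]=q_tE_t[H_t\mid F]$. Apply Minkowski's inequality to $\sqrt{q_1}-\sqrt{q_0}=\frac12\int_0^1\sqrt{q_t}\,E_t[\Sigma_t\mid F]\,dt$. ■

For a binary word $u$ of length $|u|\ge0$, let $B_u\subset[0,1)$ be the corresponding dyadic interval, with halves $B_{u0}$ and $B_{u1}$. We call $u$ a node of level $|u|$.

**Definition 2.3** A random probability measure $P$ is a Pólya tree with centres $\theta_u$ and precisions $s_u$ if the splits $Y_u=P(B_{u0})/P(B_u)$ are independent and beta distributed with parameters $(s_u\theta_u,s_u(1-\theta_u))$; see Lavine (1992). Given $\kappa\in(0,1/2]$ and positive numbers $a=(a_m)_{m\ge0}$ with $\sum_m1/a_m<\infty$, we write $P\in\mathcal T(\kappa,a)$ if
$$\kappa\le\theta_u\le1-\kappa\quad\text{and}\quad s_u\ge a_{|u|}\quad\text{for all }u.$$

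For centres $1/2$, the summability requirement is the condition of Kraft (1964) for $P$ to have a density.

Primes denote the parameters and splits of a second tree $Q$. We set $p_u=EP(B_u)$, $q_u=EQ(B_u)$ and $Pf=\int f\,dP$. Until Section 4, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\kappa$ and $a$.

Every $P\in\mathcal T(\kappa,a)$ satisfies
$$EP(B_u)^2\le Cp_u^2,\qquad E\log^+\{p_u/P(B_u)\}\le C.\tag{2}$$
Indeed, $EY_u^2\le\theta_u^2\{1+1/(\kappa s_u)\}$. The digamma bound $0<\log x-\psi(x)<1/x$ gives $E\log(\theta_u/Y_u)\le1/(\kappa s_u)$. The same holds for $1-Y_u$. Now multiply or add along a branch, and use $\log^+(1/x)\le\log(1/x)+x$.

**Lemma 2.4** For $P,Q\in\mathcal T(\kappa,a)$, we have $d_{\rm H}(P,Q)=\sup_fd(Pf,Qf)$. The supremum may be taken over bounded Borel functions or over dyadic step functions.

**Proof** Step functions are dense in $L^1(EP+EQ)$. By lower semicontinuity the two suprema agree, and they dominate $d_{\rm H}$.

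Conversely, let $f$ be a step function, rescaled so that $0\le f\le1$. For large $m$, form a set $A$ by including each interval of level $m$ independently, with probability equal to the value of $f$ on it. By (2), the average over $A$ of $E(P(A)-Pf)^2+E(Q(A)-Qf)^2$ is at most
$$C\sum_{|u|=m}(p_u^2+q_u^2)\le C(1-\kappa)^m.$$
Some deterministic set satisfies the same bound. Let $m\to\infty$ and use lower semicontinuity again. ■

We also need two known inequalities.

**Theorem 2.5** (i) (Rio, 2009) If $p\ge2$ and $E[V\mid U]=0$, then $\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2$.

(ii) A product of log-concave laws on the line, with variances at most $v$, satisfies $\operatorname{Var}g\le12v\,E|\nabla g|^2$ (Bobkov, 1999, and tensorisation). Consequently $Ee^{g-Eg}\le3$ whenever $|\nabla g|\le(12v)^{-1/2}$ (Bobkov and Ledoux, 1997).

## 3. Distance Between Pólya Trees

### 3.1 A single split

Let $Y$ be beta distributed, with centre $\theta\in[\kappa,1-\kappa]$ and precision $s\ge\min_ma_m$. The variable $z=\sqrt s\,(\operatorname{logit}Y-\operatorname{logit}\theta)$ has density proportional to $e^{-\Psi}$, where
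$$\Psi=s\Psi_0(Y),\qquad\Psi_0(y)=\theta\log\frac\theta y+(1-\theta)\log\frac{1-\theta}{1-y}.$$
Put
$$X=\sqrt s\,(Y-\theta),\qquad\tau=Y(1-Y),\qquad S=E\Psi-\Psi,\qquad D=\frac d{dz}=\frac{\tau}{\sqrt s}\frac d{dY}.$$
Then $D\Psi=X$ and $DX=\tau$. In particular, $z$ has a log-concave law. The adjoint of $D$ is $D^*g=Xg-Dg$. The scores for $\log s$ and for $\theta$ are $S$ and $\sqrt s\,(z-Ez)$, respectively.

**Lemma 3.1** (i) The density of $z$ lies between $ce^{-z^2/8}$ and $Ce^{-c|z|}$. Also $|X|\le|z|$ and $|S|\le C(1+z^2)$, and the quantities $E\tau$, $Ee^{-\Psi}$ and $\operatorname{Var}S$ are at least $c$.

(ii) There is a smooth function $w$ with $D^*w=S$, $E[w\tau]=0$ and $|w|+|Dw|\le C(1+|z|^3)$.

**Proof** Both $\Psi$ and $D\Psi$ vanish at $z=0$. Moreover, $D^2\Psi=\tau\in(0,1/4]$, and $\tau\ge c$ for $|z|\le1$. Hence $c(|z|-1)\le\Psi\le z^2/8$. This gives (i). For the variance, note that $\{\Psi\le1\}$ and $\{\Psi\ge2\}$ both have probability at least $c$.

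For (ii), set
$$w(z)=e^{\Psi(z)}\int_z^\infty Se^{-\Psi}=-e^{\Psi(z)}\int_{-\infty}^zSe^{-\Psi},$$
so that $Dw=Xw-S$. For $z,t\ge0$, convexity gives $h(t):=\Psi(z+t)-\Psi(z)\ge\Psi(t)$. Therefore
$$|w(z)|\le\int_0^\infty\{|S(z)|+h(t)\}e^{-h(t)}dt\le\{|S(z)|+1\}\int_0^\infty e^{-\Psi(t)/2}dt\le C(1+z^2).$$
The case $z\le0$ is similar. Finally, $E[w\tau]=E[wDX]=E[SX]=0$, because $EY$ does not depend on $s$. ■

**Lemma 3.2** Let $Y,Y'$ be two such variables. Put $\omega=(s\wedge s')(\theta-\theta')^2$ and $\varepsilon=|\log(s'/s)|$, and let $d_{\rm K}$ be the Kolmogorov distance. Then
$$d(Y,Y')\le C(\sqrt\omega+\varepsilon),\qquad d_{\rm K}(Y,Y')\ge c\min(1,\varepsilon)-C\sqrt\omega.$$

**Proof** Suppose that $s\le s'$. Move the centre at precision $s$, and then move the precision. Lemma 2.2, with $H_t$ equal to the score, bounds the two steps by $C\sqrt\omega$ and $C\varepsilon$. This proves the first inequality and reduces the second to the case $\theta=\theta'$.

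In that case let $Z(r)=\int_0^1e^{-r\Psi_0(y)}\{y(1-y)\}^{-1}dy$ and $\phi=e^{-s\Psi_0}$. At precision $r$, the mean of $\phi$ is $Z(r+s)/Z(r)$. The bound on $\operatorname{Var}S$ says that $(\log Z)''(r)\ge c/r^2$ for $r\ge s$. Thus
$$\log\frac{E\phi(Y')}{E\phi(Y)}=\int_s^{s'}\!\!\int_0^s(\log Z)''(r+x)\,dx\,dr\ge c\,\frac{s'-s}{s'+s}.$$
Since $E\phi(Y)\ge c$, we get $E\phi(Y')-E\phi(Y)\ge c\min(1,\varepsilon)$. The function $\phi$ has total variation 2, so this difference is at most $2d_{\rm K}(Y,Y')$. ■

### 3.2 Set probabilities and random functionals

For two trees, define
$$\omega_u=(s_u\wedge s'_u)(\theta_u-\theta'_u)^2,\qquad\Delta^2=\sum_u\omega_u,\qquad\rho_m=\max_{|u|=m}\Big|\log\frac{s'_u}{s_u}\Big|,\qquad\rho=\sup_m\rho_m.$$

The next lemma is the main step. It bounds a score by integration by parts, a device familiar from Malliavin calculus; see, e.g., Gobet (2001). The difficulty is that $Pf$ is a polynomial of unbounded degree in the splits. The tree structure overcomes this, because it makes the gradient of $Pf$ control its Hessian at every point.

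**Lemma 3.3** If $P,Q\in\mathcal T(\kappa,a)$ have the same centres, then $d_{\rm H}(P,Q)\le C\rho$.

**Proof** Let $f$ be a dyadic step function. Fix a level $m_0=m_0(\kappa,a)$, to be chosen below, and put $\delta=\sum_{m\ge m_0}1/a_m$.

By Lemma 3.2, changing the precisions at levels $m<m_0$ costs at most $C2^{m_0/2}\rho$. We may therefore suppose that they agree, and condition on the splits at those levels. Then $F=Pf$ is a function of finitely many remaining splits, affine in each. We may assume that it is not constant.

Interpolate the remaining precisions by $s_ue^{t\varepsilon_u}$, where $|\varepsilon_u|\le\rho$. Fix $t$, write $s_u$ again for the current precisions, and use the notation of Section 3.1 at each node. The score is $\sum_u\varepsilon_uS_u$. Set
$$\Gamma=|DF|^2=\sum_u(D_uF)^2,\qquad G=\sum_u\varepsilon_uw_uD_uF,\qquad L=\sum_uD_u^*D_uF.$$

*Step 1: positive moments.* We have
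$$\partial F/\partial Y_v=P(B_v)\,g_v.\tag{3}$$
Here $P(B_v)$ is a product of factors $Y_u$ or $1-Y_u$ over the strict ancestors of $v$. The factor $g_v$ is the difference between the conditional means of $f$ on the two halves of $B_v$, so it depends only on the strict descendants of $v$.

Expand $F=\sum_Tc_TX_T$, where $X_T=\prod_{u\in T}X_u$, and let $\sigma^2=\sum_vc_{\{v\}}^2$. By (3), $c_T=0$ unless the nodes of $T$ lie on one branch. If they do, and $v$ is the deepest of them, then
$$|c_T|\le|c_{\{v\}}|\prod_{u\in T\setminus\{v\}}(\kappa\sqrt{s_u})^{-1}.$$
Consequently $\sigma>0$ and, for every $M>0$,
$$\sum_{T\ne\emptyset}M^{|T|}c_T^2\le Me^{M\delta/\kappa^2}\sigma^2.\tag{4}$$

Now $G=\sum_TG_T$ and $L=\sum_TL_T$, where
$$G_T=c_T\sum_{u\in T}\varepsilon_uw_u\tau_uX_{T\setminus\{u\}},\qquad L_T=c_T\sum_{u\in T}(D_u^*\tau_u)X_{T\setminus\{u\}}.$$
These terms are centred in each variable of $T$, because $X_u$, $w_u\tau_u$ and $D_u^*\tau_u$ have mean zero. Applying Theorem 2.5(i) to one variable after another gives
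$$\|G\|_8^2\le\sum_T7^{|T|}\|G_T\|_8^2,$$
and likewise for $L$. Applying it to all variables other than $u$ gives $\|D_uG\|_8^2\le\sum_{T\ni u}7^{|T|}\|D_uG_T\|_8^2$.

By Lemma 3.1 and independence, $\|G_T\|_8$ and $\|D_uG_T\|_8$ are at most $\rho\,C^{|T|}|c_T|$, and $\|L_T\|_8\le C^{|T|}|c_T|$. Since $\||DG|\|_8^2\le\sum_u\|D_uG\|_8^2$, inequality (4) yields
$$\|G\|_8+\||DG|\|_8\le C\rho\sigma,\qquad\|L\|_8\le C\sigma.\tag{5}$$

*Step 2: negative moments.* If $v$ is a deepest node on which $F$ depends, then $g_v$ is a nonzero constant. Hence $\Gamma>0$ everywhere.

By (3), $D_uD_vF=0$ unless $u$ and $v$ lie on one branch. If $u$ equals $v$ or is an ancestor of $v$, then $D_uD_vF$ is $s_u^{-1/2}D_vF$ multiplied by one of $1-2Y_u$, $1-Y_u$ and $-Y_u$. It follows that
$$\sum_{u,v}(D_uD_vF)^2\le2\delta\,\Gamma,\qquad|D\log\Gamma|\le\sqrt{8\delta}.\tag{6}$$

The variables $z_u$ are log-concave, and their variances have a bound that does not involve $m_0$. Choose $m_0$ so large that Theorem 2.5(ii) applies to $\pm4\log\Gamma$. Then $E\Gamma^4\,E\Gamma^{-4}\le9$. Moreover, $ED_vF=c_{\{v\}}E\tau_v$, so that $E\Gamma\ge c\sigma^2$. Therefore
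$$\|1/\Gamma\|_4\le C/\sigma^2.\tag{7}$$

*Step 3: integration by parts.* Let $V=G\,DF/\Gamma$ and $H=\sum_uD_u^*V_u$. For a test function $\phi$,
$$E\Big[\phi(F)\sum_u\varepsilon_uS_u\Big]=E[\phi'(F)G]=E\langle D\phi(F),V\rangle=E[\phi(F)H].$$
There are no boundary terms, since (5)–(7) make $V_u$, $X_uV_u$ and $D_uV_u$ integrable. Explicitly,
$$H=\frac{GL}\Gamma-\frac{\langle DG,DF\rangle}\Gamma+\frac{G\,\langle DF,D\log\Gamma\rangle}\Gamma,$$
and hence
$$|H|\le\frac{|GL|}\Gamma+\frac{|DG|+\sqrt{8\delta}\,|G|}{\sqrt\Gamma}.$$
Hölder's inequality, with (5) and (7), gives $\|H\|_2\le C\rho$. The bound is uniform in $t$, in $f$ and in the conditioned splits. Lemmas 2.2 and 2.4 complete the proof. ■

**Theorem 3.4** For all $P,Q\in\mathcal T(\kappa,a)$,
$$d_{\rm H}(P,Q)\asymp\min(1,\Delta+\rho).$$
If $\Delta\ge2$, then also $2-d_{\rm H}(P,Q)^2\le C(\log\Delta)^{-1/2}$. In particular, $d_{\rm H}(P,Q)=\sqrt2$ when $\Delta=\infty$.

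**Proof** For the upper bound, change the parameters in three stages:
$$(\theta,s)\to(\theta,s\wedge s')\to(\theta',s\wedge s')\to(\theta',s').\tag{8}$$
The first and last stages cost at most $C\rho$, by Lemma 3.3. The middle stage costs at most $C\Delta$, by Lemma 3.2 and subadditivity.

For the lower bounds, let $K=\sup_u\max(p_u/q_u,q_u/p_u)$. Take a finite set $U$ of nodes with $\Delta_U^2=\sum_{u\in U}\omega_u>0$, and define
$$f=\sum_{u\in U}\beta_u(1_{B_{u0}}-\theta_u1_{B_u}),\qquad\beta_u=\frac{(s_u\wedge s'_u)(\theta'_u-\theta_u)}{p_u}.$$
Then $Pf=\sum_U\beta_uP(B_u)(Y_u-\theta_u)$ and $Qf=W_1+W_2$, where
$$W_1=\sum_U\beta_uQ(B_u)(Y'_u-\theta'_u),\qquad W_2=\sum_U\omega_u\frac{Q(B_u)}{p_u}.$$
The summands of $Pf$ are centred and orthogonal, and so are those of $W_1$. By (2),
$$\|Pf\|_2\le C\Delta_U,\quad\|W_1\|_2\le CK\Delta_U,\quad\|W_2\|_2\le CK\Delta_U^2,\quad EW_2\ge\Delta_U^2/K.$$
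If $K\le2$, then (1) gives $d_{\rm H}\ge c\min(1,\Delta_U)$. If $K>2$, then (1) and (2), applied to a suitable $B_u$, give $d_{\rm H}\ge c$. In both cases $d_{\rm H}\ge c\min(1,\Delta)$.

The functional $P(B_{u0})-yP(B_u)$ is positive exactly when $Y_u>y$. Hence $d_{\rm H}\ge d_{\rm K}(Y_u,Y'_u)$ for every $u$, and Lemma 3.2 gives $d_{\rm H}\ge c\min(1,\rho)-C\Delta$. The two lower bounds together prove the first assertion.

For the second, let $t>1$ and $\Delta>t^6$, and choose $U$ with $\Delta_U\ge t^6$. The function $x\mapsto\log^+(1/x)$ is convex. By (2), any convex combination of the variables $Q(B_u)/q_u$ is therefore at least $1/t$, except with probability $C/\log t$. There are two cases.

- Suppose that $K>t^2$. By symmetry we may assume $q_u>t^2p_u$ for some $u$. Then $P(B_u)<tp_u$ except with probability $1/t$, and $Q(B_u)>tp_u$ except with probability $C/\log t$.
- Suppose that $K\le t^2$. Then $W_2\ge\Delta_U^2/t^3$ except with probability $C/\log t$. By Chebyshev's inequality, $|Pf|$ and $|W_1|$ are less than $\Delta_U^2/(2t^3)$ except with probability $C/t^2$.

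In each case one functional gives a test with both errors at most $C/\log t$. The affinity $1-d^2/2$ between its two laws is thus at most $C(\log t)^{-1/2}$. Let $t\uparrow\Delta^{1/6}$. ■

Applying the theorem to trees that differ at one node only, and recalling Lemma 3.2, we obtain
$$d(Y_u,Y'_u)^2\asymp\min\{1,\ \omega_u+\log^2(s'_u/s_u)\}.\tag{9}$$
By Kakutani's theorem, the laws of $P$ and $Q$ are equivalent if these terms are summable, and mutually singular otherwise.

**Example 3.5** Take the usual trees with centres $1/2$ and precisions $2t(m+1)^2$ and $2t'(m+1)^2$ at level $m$, where $t\ne t'$ lie in $[1,2]$. They are mutually singular, yet $d_{\rm H}(P,Q)\asymp|t-t'|$.

**Example 3.6** The summability condition cannot be dropped. Take centres $1/2$ and precisions $a_m$ and $ta_m$, where $t>1$, $a_m\to\infty$ and $A_m=\sum_{j<m}1/a_j\to\infty$. At precision $s$ we have $E\log(2Y)=-1/(2s)+O(s^{-2})$ and $\operatorname{Var}\log Y=O(1/s)$. For $|u|=m$, the means of $\log P(B_u)$ and $\log Q(B_u)$ therefore differ by an amount of order $A_m$, while their standard deviations are $O(\sqrt{A_m})$. Hence $d_{\rm H}(P,Q)=\sqrt2$, however close $t$ is to 1.

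### 3.3 Finer partitions

**Theorem 3.7** For all $P,Q\in\mathcal T(\kappa,a)$ and $k\ge2$,
$$d_{\rm H}^{(k)}(P,Q)\le C\Big\{\Delta+\sum_m(k\wedge2^m)^{1/2}\rho_m\Big\},$$
with $C$ independent of $k$.

**Proof** By approximation it suffices to bound $d(Pf,Qf)$ for step functions $f$ with values in $\mathbb R^k$. By (8) and the triangle inequality, it suffices to treat a change of precisions at a single level $m$. Lemma 3.2 covers any fixed number of initial levels, so we may assume that $a_m$ is large.

Condition on the other levels, and interpolate the precisions as in Lemma 3.3. At a fixed time, $Pf$ is an affine function of $\Pi X$, where $X=(X_u)_{|u|=m}$ and $\Pi$ is an orthogonal projection of rank at most $k\wedge2^m$.

Since $|D\log\tau|\le s^{-1/2}$, we have $1/\tau\le Ce^{|z|/\sqrt s}$. For large $a_m$, Lemma 3.1 then shows that $\ell_u=D_u^*(1/\tau_u)$ is centred, with $\|\ell_u\|_2\le C$. For $g=\phi(Pf)$, integration by parts gives
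$$E[\partial g/\partial X_u]=E[\ell_ug],\qquad E[w_u\tau_u\,\partial g/\partial X_u]=E[S_ug],$$
and these identities also hold conditionally on the other variables. Moreover, $\nabla_Xg=\Pi\nabla_Xg$. Hence $E[g\sum_u\varepsilon_uS_u]=E[gH]$, where
$$H=\sum_u\varepsilon_u\Pi_{uu}S_u+\sum_{u\ne v}\varepsilon_u\Pi_{uv}\,w_u\tau_u\,\ell_v.$$
The factors $S_u$, $w_u\tau_u$ and $\ell_v$ are centred, so terms with different index sets are orthogonal. Thus
$$EH^2\le C\rho_m^2\sum_{u,v}\Pi_{uv}^2\le C\rho_m^2\,(k\wedge2^m),$$
and Lemma 2.2 applies. ■

## 4. Distance Between Posterior Processes

Let $P_n$ and $Q_n$ be the posterior processes given $Z_1,\dots,Z_n$. We first settle the Dirichlet case.

**Proposition 4.1** Let $P,Q$ be Dirichlet processes on the line with distinct nonatomic parameters $\eta_1,\eta_2$. For every data sequence, $\liminf_nd_{\rm H}(P_n,Q_n)>0$.

**Proof** Choose $A$ with $\eta_1(A)\ne\eta_2(A)$, and let $A_n=A\setminus\{Z_1,\dots,Z_n\}$. Then $P_n(A_n)$ is beta distributed with parameters $(\eta_1(A),n+\eta_1(A^c))$. So $nP_n(A_n)$ converges to the gamma law of shape $\eta_1(A)$, where shape zero means a point mass at zero. Likewise, $nQ_n(A_n)$ converges to the gamma law of shape $\eta_2(A)$. The limits differ, and $d$ is lower semicontinuous. ■

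The Kullback–Leibler divergence dominates $d^2$. Theorems 7.3 and 7.5 of Ruggeri (2010) must therefore both be read as statements about a fixed set.

For the rest of the section we make the following assumption.

**(A)** The priors $P,Q$ are Pólya trees with centres in $[\kappa,1-\kappa]$ and precisions $s_u=a_{|u|}$, $s'_u=b_{|u|}$. The sequences $a,b$ are positive and nondecreasing, with $\sum_m(1/a_m+1/b_m)<\infty$. The data are independent draws from a law $P_0$ on $[0,1)$ whose density is bounded away from zero and infinity.

Constants may now also depend on $b$ and $P_0$. Let $N_u$ be the number of observations in $B_u$. By conjugacy, $P_n$ has precision $a_m+N_u$ and centre $(a_m\theta_u+N_{u0})/(a_m+N_u)$ at a node $u$ of level $m$.

Put $\pi_u=P_0(B_{u0})/P_0(B_u)$ and
$$\varepsilon_m=\Big|\log\frac{b_m}{a_m}\Big|,\qquad h_m=\sum_{|u|=m}(\pi_u-\theta_u)^2,\qquad\Lambda_m=a_m\sum_{|u|=m}(\theta_u-\theta'_u)^2.$$
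The criterion involves the two quantities
$$\Lambda=\sum_m\Lambda_m,\qquad\lambda_m=\varepsilon_m^2\,(2^m+a_mh_m).$$

The weight of the data relative to the prior at level $m$ is $r_m=n/(2^ma_m)$. Let $m_n$ be the first level with $r_m\le1$. Then $m_n\to\infty$. Since $r_{m+1}\le r_m/2$,
$$\min(r_m,1/r_m)\le2\cdot2^{-|m-m_n|}.\tag{10}$$
Finally, let $R_u=N_{u0}-\theta_uN_u$ and $e_m(n)=n+n^24^{-m}h_m$.

**Lemma 4.2** Under (A), almost surely, the following hold for all large $n$, simultaneously for all $m$.

(i) For $|u|=m$ and $i=0,1$, we have $a_m+N_{ui}\asymp a_m+n2^{-m}$, and likewise with $b_m$.

(ii) With $l_m=1+|\log r_m|$,
$$(c-C2^{-m/4}l_m)\,e_m(n)\le\sum_{|u|=m}R_u^2\le Cl_m\,e_m(n).$$

**Proof** (i) Monotonicity and summability imply $a_m/m\to\infty$. Consider the sample sizes $\lceil2^{m+j}a_m\rceil$, $j\ge0$. At such a size, Chernoff's bound shows that all counts of level $m+1$ are within a factor 2 of their means, except with probability $2^{m+2}\exp(-c2^ja_m)$. This is summable over $(m,j)$, so almost surely only finitely many pairs are exceptional.

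The counts are monotone in $n$. This gives (i) between consecutive sizes, and also below the first size, where only the upper bound on the counts is needed. Each exceptional pair affects finitely many $n$.

(ii) Let $\xi_i$ be the vector with coordinates $1_{B_{u0}}(Z_i)-\theta_u1_{B_u}(Z_i)$, $|u|=m$. It has exactly one nonzero coordinate, and $\kappa\le|\xi_i|\le1$. Its mean $\mu$ satisfies $|\mu|^2\asymp4^{-m}h_m$. Its covariance matrix has trace at most 1 and operator norm at most $C2^{-m}$. We have
$$\sum_uR_u^2=\sum_{i\le n}|\xi_i|^2+n(n-1)|\mu|^2+\Xi_n,$$
where
$$\Xi_n=2(n-1)\sum_{i\le n}\langle\xi_i-\mu,\mu\rangle+\sum_{i\ne i'\le n}\langle\xi_i-\mu,\xi_{i'}-\mu\rangle.$$
For $n\ge2$, the terms other than $\Xi_n$ add up to a quantity of order $e_m(n)$.

The two sums in $\Xi_n$ are martingales, with variances at most $C2^{-m}n|\mu|^2$ and $C2^{-m}n^2$. Doob's inequality gives $E\max_{n\le t}\Xi_n^2\le C2^{-m}e_m(t)^2$. For $t=2^{m+j}a_m$ with $j\in\mathbb Z$, it follows that
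$$\Pr\Big\{\max_{n\le t}|\Xi_n|>2^{-m/4}(1+|j|)\,e_m(t)\Big\}\le\frac{C2^{-m/2}}{(1+|j|)^2}.$$
This is again summable over $(m,j)$. Choosing $j$ with $t/2<n\le t$, we obtain $|\Xi_n|\le C2^{-m/4}l_me_m(n)$ for all large $n$ and all $m$. ■

**Theorem 4.3** Assume (A).

(i) If $\Lambda<\infty$ and $\lambda_m\to0$, then $d_{\rm H}(P_n,Q_n)\to0$ almost surely. Otherwise, there is a deterministic subsequence along which $\liminf d_{\rm H}(P_n,Q_n)>0$ almost surely.

(ii) If $\varepsilon_m$ and $a_{m+1}/a_m$ are bounded and $\lambda_m\to\infty$, then $d_{\rm H}(P_n,Q_n)\to\sqrt2$ almost surely.

(iii) If the two priors are mutually singular, then, almost surely,
$$\sum_{j\ge0}d_{\rm H}(P_{2^j},Q_{2^j})^2=\infty.$$
In particular, the distance is not $O((\log n)^{-\gamma})$ for any $\gamma>1/2$.

**Proof** By Lemma 4.2(i), both posteriors eventually belong to one deterministic class $\mathcal T(\kappa',a\wedge b)$. Theorem 3.4 thus applies with constants independent of $n$. Write $\Delta(n)$, $\rho(n)$ and $\rho_m(n)$ for the posterior quantities.

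Every sufficiently deep level contains an empty cell, so $\rho(n)\ge\limsup_m\varepsilon_m$. This proves (i) and (iii) when $\varepsilon_m\not\to0$. In all remaining cases $\varepsilon_m$ is bounded, so that $a_m\asymp b_m$ and $|a_m-b_m|\asymp a_m\varepsilon_m$. At every node of level $m$,
$$\Big|\log\frac{b_m+N_u}{a_m+N_u}\Big|\asymp\frac{\varepsilon_m}{1+r_m}.\tag{11}$$
Since $\varepsilon_m\le2^{-m/2}\sqrt{\lambda_m}$, it follows from (10) that
$$(2^{m_n}\wedge2^m)^{1/2}\rho_m(n)\le C\sqrt{\lambda_m}\;2^{-|m-m_n|/2}.\tag{12}$$

The difference between the two posterior centres at $u$ is
$$\frac{(b_m-a_m)R_u}{(a_m+N_u)(b_m+N_u)}+\frac{b_m(\theta_u-\theta'_u)}{b_m+N_u}.$$
Let $I_n$ and $J_n$ be the norms of these two terms in the weighted $\ell^2$ space that defines $\Delta(n)$. By Lemma 4.2(i),
$$I_n^2\asymp\sum_m\frac{\varepsilon_m^2}{a_m(1+r_m)^3}\sum_{|u|=m}R_u^2,\qquad J_n^2\asymp\sum_m\frac{\Lambda_m}{1+r_m},\tag{13}$$
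and these comparisons hold level by level.

We have $I_n<\infty$, because $\sum_{|u|=m}R_u^2\le n^2$. If $\Lambda=\infty$, then $J_n=\infty$, so $\Delta(n)=\infty$ and the distance equals $\sqrt2$ for all large $n$. All three assertions hold in that case. Suppose from now on that $\Lambda<\infty$. Then $J_n\to0$ by dominated convergence.

Observe that
$$\frac{\varepsilon_m^2e_m(n)}{a_m}=\varepsilon_m^2\,(2^mr_m+a_mh_mr_m^2)$$
lies between $\lambda_m\min(r_m,r_m^2)$ and $\lambda_m\max(r_m,r_m^2)$. The upper bound of Lemma 4.2(ii), with (10), gives
$$I_n^2\le C\sum_m\lambda_m\frac{r_m(1+|\log r_m|)}{(1+r_m)^2}\le C\sum_m\lambda_m2^{-|m-m_n|/2}.\tag{14}$$
If $\lambda_m\to0$, then $\Delta(n)\le I_n+J_n\to0$, and $\rho(n)\to0$ by (12). This proves the first half of (i).

Now keep only level $m$ in $\Delta(n)$, and use the lower bound of Lemma 4.2(ii). If $r_m$ stays in a fixed compact subset of $(0,\infty)$ and $m$ is large, then
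$$\Delta(n)\ge c\sqrt{\lambda_m}-C\sqrt{\Lambda_m}.\tag{15}$$
For large $m$, let $n(m)$ be the power of two in $[2^ma_m,2^{m+1}a_m)$. These integers are distinct, and (15) holds at $n=n(m)$. Since $\Lambda_m\to0$, the second half of (i) follows.

Under the assumptions of (ii), $r_{m_n}\asymp1$. Then (15), with $m=m_n$, gives $\Delta(n)\to\infty$, and the second assertion of Theorem 3.4 applies.

Finally, suppose that the priors are singular. Since $\Lambda<\infty$, Kakutani's theorem and (9) give $\sum_m2^m\varepsilon_m^2=\infty$, and hence $\sum_m\lambda_m=\infty$. By (15), $\sum_m\Delta(n(m))^2=\infty$. The series still diverges after its terms are truncated at 1, which proves (iii). ■

**Example 4.4** (Example 3.5 continued) Here $\lambda_m\ge2^m\log^2(t'/t)$. The prior distance is of order $|t-t'|$ and can be as small as we please. Nevertheless, $d_{\rm H}(P_n,Q_n)\to\sqrt2$ almost surely for every $P_0$ allowed by (A). Thus the monotonicity in Theorem 7.2 of Ruggeri (2010) does not extend to Pólya trees, even up to a constant factor.

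**Example 4.5** Take centres $1/2$, a number $\gamma>0$, and
$$a_m=2(m+1)^2,\qquad b_m=a_m\exp\{-2^{-m/2}(m+1)^{-\gamma}\}.$$
Let $P_0$ have a Hölder continuous density bounded away from zero. Then $\max_{|u|=m}|\pi_u-1/2|$ decays geometrically, so $\lambda_m\asymp(m+1)^{-2\gamma}$. Also $m_n\asymp\log n$. By (12), (14) and (15), almost surely for all large $n$,
$$d_{\rm H}(P_n,Q_n)\asymp(\log n)^{-\gamma}.$$
For $\gamma\le1/2$ the priors are mutually singular. So are the posteriors, because a sample changes at most $n$ nodes of each level. They nevertheless merge uniformly over all Borel sets and all bounded linear functionals $Pf$. The case $\gamma=1/2$ shows that the exponent in Theorem 4.3(iii) is sharp.

**Example 4.6** Take centres $1/2$, $a_m=8^m$ and $b_m=a_m\exp(-2^{-3m/4})$. The priors are equivalent. If $P_0$ has density $x+1/2$, then $h_m\asymp2^{-m}$ and $\lambda_m\asymp2^{m/2}$, so the distance tends to $\sqrt2$. At a given $P_0$, equivalence is therefore neither necessary nor sufficient for merging.

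Ruggeri (2010, Theorem 3.8) noted that $d_{\rm H}^{(k)}$ is nondecreasing in $k$. The last theorem shows that the merging criterion stays the same up to order $2^{m_n}$ cells, and in general no further. For precisions of order $m^2$, this is order $n/\log^2n$.

**Theorem 4.7** (i) Assume (A), $\Lambda<\infty$ and $\lambda_m\to0$. If $k_n=O(2^{m_n})$, then $d_{\rm H}^{(k_n)}(P_n,Q_n)\to0$ almost surely.

(ii) Let $a$ be as in (A), let all centres be $1/2$, and let $P_0$ be uniform. If $k_n2^{-m_n}$ is unbounded, there is a sequence $b$ satisfying (A) for which, almost surely,
$$d_{\rm H}(P_n,Q_n)\to0\qquad\text{and}\qquad\limsup_nd_{\rm H}^{(k_n)}(P_n,Q_n)=\sqrt2.$$

**Proof** (i) By Theorem 3.7 and (12), the distance is at most a constant times
$$\Delta(n)+\sum_m\sqrt{\lambda_m}\,2^{-|m-m_n|/2}.$$
Both terms tend to zero.

(ii) Choose $n_1<n_2<\cdots$ with $k_{n_j}\ge2^{M_j}$, where $M_j=m_{n_j}+j$, and put $M_0=0$. Define
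$$b_m=a_m\exp(-2^{-m/2}j^{-1/4})\qquad\text{for }M_{j-1}\le m<M_j.$$
Then (A) holds and $\lambda_m\to0$, so $d_{\rm H}(P_n,Q_n)\to0$.

At sample size $n_j$, the masses of the dyadic intervals of level $M_j$ determine all splits of the $j$ levels $m_{n_j}\le m<M_j$. By (9) and (11), the two posterior laws of each such split are at squared distance at least $c2^{-m}j^{-1/2}$. The splits are independent, so the affinity between their joint laws is at most $\exp(-c\sqrt j)$, which tends to zero. ■

## 5. Discussion

Theorem 3.4 explains why observations can increase the distance. A single set cannot accumulate small changes in many precisions, but it can accumulate small changes in many centres. Updating turns the first kind of change into the second, at the levels where prior and data carry comparable weight. Only a bounded number of levels are in that position at each sample size. This is why, for trees centred at $P_0$, merging requires the terms of Kakutani's series to vanish but does not require the series to converge.

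We have compared trees built on the same partition, and the constants in Theorem 3.4 are not sharp. The lower bounds carry over to the Kullback–Leibler version of the distance, but we have not proved upper bounds for it. Example 3.6 shows that a different formula is needed without Kraft's condition, and we leave that case open.
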